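# The Minimax Regret of Incentivized Communication for Federated Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the incentivized federated linear bandit of Wei et al. (2023), clients disclose their Gram matrices for free but upload rewards only when compensated with data or money. Existing results in this model concern particular protocols. We determine its minimax regret, up to logarithmic factors, for every cost vector $(D_1,\dots,D_N)$ and every monetary budget $M$. In dimension $d$, with Gaussian noise, an oblivious adversary and a sufficiently long horizon $T$, it is

$$\widetilde\Theta\big(d\sqrt T+\sqrt{d\rho T}\big),\qquad \rho=\min_{h\ge 0}\Big\{h+\sum_{i:D_i>h}\min\{1,dD_i/M\}\Big\}.$$

The upper bound comes from a construction in which the Gram matrices themselves carry the rewards to the server, although arm sets are private. The only obstruction is a pair of opposite arms $x,-x$. Without such pairs, regret $\widetilde O(d\sqrt T+Nd^2)$ needs no participant and no payment, whatever the costs. With them, we prove a matching lower bound for all individually rational protocols.

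## 1 Introduction

Federated bandit algorithms let $N$ clients approach the centralized regret $\widetilde O(d\sqrt T)$ by occasionally pooling their statistics (Wang et al., 2020; He et al., 2022). Wei et al. (2023) introduced a version in which sharing is costly. Every client shows the server its Gram matrix, so that its data can be appraised. It hands over its rewards only if the data and money it receives cover its cost. Their protocol, Inc-FedUCB, attains near-optimal regret with total payment $O(\max_i D_i\cdot N^2d\log T)$. Its payment-free variant suffers regret $\Omega(d\sqrt{NT})$ when most costs exceed $(1+T/d)^d$.

These results leave open how much money is needed, and at which costs it becomes needed at all. The answer depends on the free appraisal, which Wei et al. regard as harmless because a Gram matrix contains no rewards. However, arms are chosen in response to rewards. If a client pulls $e_1$, then $e_2$, and then whichever did better, its Gram matrix reveals which reward was larger. A lower bound for all protocols must withstand this leak, and an optimal protocol may use it.

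Using the leak raises two difficulties. First, the server never sees an arm set. It cannot tell a deliberate choice from a forced one, and the adversary can surround each real choice with many forced pulls. Second, a signal sent by pulling a poor arm costs regret. We handle both by weighting every signal by the confidence width of the pulled arm. The noise from forced pulls is then bounded by the elliptical potential, and the regret of each signal is bounded in terms of the progress it makes.

The construction fails only when the client must decide between $x$ and $-x$, which have the same Gram matrix. Incentives are needed for these decisions alone. We combine data exchange with a posted price for log-determinant, and prove that the resulting trade-off is optimal. For equal costs $D$, near-optimal regret is free when $\min\{N,D\}\le d$. It costs $\widetilde\Theta(ND)$ once $\min\{N,D\}$ exceeds $d$ by a polylogarithmic factor.

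## 2 Related Work

**Federated Bandit Learning.** Wang et al. (2020) and He et al. (2022) obtain near-optimal regret with determinant-based triggers. Fan et al. (2023) treat finite arm sets chosen by an oblivious adversary, as we do. We borrow from He et al. the use of lazy updates and the counting of uploads within determinant-doubling epochs. They also observed that asynchronously pooled data lack an obvious filtration, an issue we address in Lemma 10. Their $\Omega(d\sqrt{NT})$ lower bound concerns clients that rarely communicate at all, so it does not cover protocols that learn from disclosed Gram matrices. Our hard instance is staged, as in the policy-switching lower bound of Ruan et al. (2021). Here the limit on updates is derived from individual rationality.

**Incentivized Federated Learning.** Karimireddy et al. (2022) reward data with model accuracy in offline learning. The closest work to ours is Wei et al. (2023), whose model and elimination procedure we use. Wei et al. (2024) make cost reporting truthful and give a bi-criteria approximation for the cheapest participant set in each round. Neither paper lower bounds the payment needed by an arbitrary protocol.

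**Information in Actions.** Jung et al. (2020) show that an observer can free ride on another agent's pull counts. Zhou and Chowdhury (2023) show that data-dependent triggers leak private information. Deliberate signalling is well known in multiplayer bandits with a common action space (Boursier and Perchet, 2019; Parada et al., 2026). In a collision model, Gan (2026) uses the related principle that an adversary who jams the channel gives up regret. Our choice between two arms adapts the hash-based sampler of Hopper et al. (2002), and decoding by a running score follows Zamir (2024). The new ingredient is the weighting by confidence widths, which makes these devices work for private adversarial arm sets at a regret cost polylogarithmic in $T$. Splitting a Gaussian observation into two independent ones is known as data fission (Leiner et al., 2021).

## 3 Preliminaries

### 3.1 Federated Bandit Learning

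There are $N$ clients, one server and $T\ge2$ steps. An *instance* consists of $\theta\in\mathbb R^d$ with $\|\theta\|\le1$ and a sequence $(i_t,\mathcal A_t)_{t\le T}$ fixed in advance. Each $\mathcal A_t$ is a nonempty finite subset of the unit ball, of any size. At step $t$, only client $i_t$ sees $\mathcal A_t$. It pulls $x_t\in\mathcal A_t$ and observes $y_t=x_t^\top\theta+\eta_t$, where the $\eta_t$ are independent $\mathcal N(0,1)$ variables. The regret is

$$R_T=\sum_{t\le T}r_t,\qquad r_t=\max_{x\in\mathcal A_t}x^\top\theta-x_t^\top\theta\le2.$$

Let $T_\pm$ be the number of steps at which $\mathcal A_t$ contains both $x$ and $-x$ for some $x\neq0$. If features are nonnegative or include an intercept, then $T_\pm=0$.

We write $\iota=\log(NdT)$ and $\Gamma=d\log(1+T/d)$, so that $1\le\Gamma\le d\log(1+T)$. Tildes hide powers of $\iota$.

### 3.2 Incentivized Federated Bandits

The server keeps a *pool* of uploaded steps. Let $V_g=I+\sum_{s\in\text{pool}}x_sx_s^\top$. Let $\Delta V_i$ be the sum of $x_sx_s^\top$ over the steps of client $i$ outside the pool, and put $V_i=V_g+\Delta V_i$. Client $i$ has a known sharing cost $D_i\ge0$.

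**Definition 1 (Protocol).** A protocol prescribes the clients' arm rules and the following communication between steps. It may use public and private randomness.

1. *Disclosure.* At no cost, the server may obtain any function of the Gram history $(i_s,x_sx_s^\top)_{s\le t}$, the public randomness and its own messages.
2. *Exchange.* The server selects a set $S$ of clients with $\Delta V_i\ne0$ and pays each an amount $\mathcal I_i^m\ge0$. Each participant sends any function of its history, and its unshared steps join the pool.
3. *Download.* After an exchange, all clients receive the statistics of the pool. The server may also send other messages.

**Definition 2 (Individual Rationality and Budget).** A protocol is individually rational if, in every exchange and for every $i\in S$,

$$\frac{\det(V_g+\sum_{j\in S}\Delta V_j)}{\det V_i}-1+\mathcal I_i^m\ \ge\ D_i .\tag{1}$$

It has budget $M$ if its expected total payment is at most $M$ on every instance.

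This is the framework of Wei et al. (2023) with regularizer $\lambda=1$ and with the arm rule, trigger and selection rule left free. As there, the data incentive in (1) is computed from the pool. Their trigger with threshold zero discloses every increment $x_tx_t^\top$, which is the information that item 1 allows.

Put $q_i=\min\{1,dD_i/M\}$, with $q_i=1$ if $M=0$, and define

$$\rho=\min_{h\ge0}\Big\{h+\sum_{i:D_i>h}q_i\Big\}\ \le\ N.\tag{2}$$

For equal costs $D$, we have $\rho=\min\{N,\,D,\,NdD/M\}$.

## 4 Methodology

### 4.1 A General Framework: the Gram-FedUCB Algorithm

Each client alternates between two modes. In *collect mode* it runs LinUCB on statistics $(W_0,z_0)$ supplied by the server and accumulates a batch. In *send mode* it transmits the batch's rewards through its choice of arms, guided by local statistics $(W_i,z_i)$. These statistics are separate from the pool.

Every reward is first split in two. Let $(\bar x_t,\bar y_t)=\pm(x_t,y_t)$, with the sign that makes the first nonzero coordinate of $\bar x_t$ positive, and the plus sign if $x_t=0$. The client draws $\zeta_t\sim\mathcal N(0,1)$ and sets $y_t^\pm=\bar y_t\pm\zeta_t$. Both modes learn from $y^+$. Participants in an exchange upload $\sum\bar x_sy_s^-$ over their unshared steps. The active client can therefore also compute

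$$\check\theta_t=V_{i_t}^{-1}\sum_s\bar x_sy_s^-,\tag{3}$$

where $s$ ranges over the pool and its own unshared steps.

Set

$$\delta=\frac1{NT^2},\qquad \alpha=2+\sqrt{2\Gamma+4\log(1/\delta)},\qquad \kappa=\log(1+T^2)+2\log(1/\delta).$$

For each $t$, an independent public random function $H_t$ assigns independent uniform signs to matrices. Only finitely many of its values are used. Ties are broken by a fixed rule.

> **Algorithm 1: Gram-FedUCB**
>
> Initialize $(W_j,z_j)=(I,0)$ for $j=0,\dots,N$. All clients start in collect mode with an empty batch. At step $t$, let $i=i_t$.
>
> *If client $i$ is in collect mode:*
>
> 1. Pull the arm maximizing $x^\top W_0^{-1}z_0+\alpha\|x\|_{W_0^{-1}}$, and add $t$ to the batch $B$.
> 2. If $\sum_{s\in B}\|x_s\|^2_{W_0^{-1}}\ge1/N$, *close* the batch. Replace each coordinate of $\sum_{s\in B}\bar x_sy_s^+$ by the nearest multiple of $1/(dT)$ in $[-\alpha T,\alpha T]$. Encode the result as a fixed number $m=O(d\iota)$ of bits in $\{\pm1\}$, and switch to send mode.
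>
> *If client $i$ is in send mode, with current bit $\beta_t$:*
>
> 3. Let $\hat\theta=W_i^{-1}z_i$ and $w_t(x)=\|x\|_{W_i^{-1}}$. Let $u_t$ maximize $w_t$ over the plausible set
> $$\mathcal P_t=\Big\{x\in\mathcal A_t:\ x^\top\hat\theta+\alpha w_t(x)\ge\max_{x'\in\mathcal A_t}\big(x'^\top\hat\theta-\alpha w_t(x')\big)\Big\}.$$
> 4. Pull an arm as follows.
>    - *Forced step,* $\mathcal P_t=\{u_t\}$: pull $u_t$.
>    - *Antipodal step,* $\mathcal P_t=\{u_t,-u_t\}$ with $u_t\neq0$: pull the one with the larger $x^\top\check\theta_t$.
>    - *Open step,* otherwise: fix $u_t'\in\mathcal P_t\setminus\{\pm u_t\}$. Pull $u_t$ if $H_t(u_tu_t^\top)=\beta_t$, and $u_t'$ if not.
> 5. Add $(x_tx_t^\top,\bar x_ty_t^+)$ to $(W_i,z_i)$, and update the decoder of Section 4.2.
> 6. If all $m$ bits are decoded, the batch is *delivered*. The server adds $\sum_{s\in B}x_sx_s^\top$ to $W_0$ and the decoded vector to $z_0$, and sends both to all clients. Client $i$ returns to collect mode with an empty batch.
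>
> *In either mode:*
>
> 7. If the trigger of Section 4.3 fires, the server runs Algorithm 2.

### 4.2 Payment-free Communication through Gram Matrices

Each bit occupies a *window* of consecutive send-mode steps of its client. Over the current window, the decoder maintains

$$Z=\sum_s w_s(x_s)\,H_s(x_sx_s^\top),\qquad Q=\sum_s w_s(x_s)^2 .$$

As soon as $Z^2>\kappa(Q+1/T)$, the window closes, the bit is decoded as $\operatorname{sign}(Z)$, and the next bit begins.

Since $w_s(x_s)^2=\operatorname{tr}(W_i^{-1}x_sx_s^\top)$, induction on time shows that modes, batches, windows and decoded bits are functions of the Gram history and the public randomness. The server can compute them from full disclosure. To save communication, we instead have the client report each decoded bit and the Gram matrix of each batch.

In a send-mode step, $\beta_tZ$ has conditional drift $w_t(u_t)/2$ if the step is open, and zero otherwise. When the confidence bounds hold, an open step has regret at most $4\alpha w_t(u_t)$ and a forced step has none. Thus regret outside antipodal steps always pays for progress on the message.

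**Theorem 3 (Near-optimal Regret without Participation).** *On every instance with $T_\pm=0$, Algorithm 1 with Line 7 removed makes no exchange and no payment, and satisfies*

$$\mathbb E R_T=O\big(d\sqrt T\,\iota+Nd^2\iota^{5/2}\big).$$

The proof is in Appendix B.

### 4.3 Payment-efficient Incentive Mechanism

Antipodal steps rely on the estimator (3), and hence on the pool. We measure the data missing from the pool by

$$a_i=\operatorname{tr}(V_g^{-1}\Delta V_i),\qquad f_i=\frac{a_i}{1+a_i},\qquad F=\sum_i f_i .$$

Let $\Lambda=(1+\rho)\log(1+T)$. The active client triggers the mechanism when its $f_i$ has grown by more than $\Lambda/N$ since the end of the previous call, or since the start.

> **Algorithm 2: Data Exchange with a Posted Price**
>
> Start with $G=V_g$, $S=\emptyset$ and $E=\{i:\Delta V_i\ne0\}$. Repeat:
>
> 1. Set $S'=E$. While some $i\in S'$ has $\det(G+\sum_{j\in S'}\Delta V_j)<(1+D_i)\det(G+\Delta V_i)$, remove one such $i$.
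> 2. If $S'=\emptyset$, look for $i\in E$ with $D_i\le\frac M\Gamma\log\frac{\det(G+\Delta V_i)}{\det G}$. If there is none, leave the loop. Otherwise set $S'=\{i\}$ and $\mathcal I_i^m=D_i$.
> 3. Move $S'$ from $E$ to $S$, and add $\sum_{j\in S'}\Delta V_j$ to $G$.
>
> Finally, if $S\ne\emptyset$, perform one exchange with participants $S$. Payments not set in Line 2 are zero.

Line 1 is the payment-free mechanism of Wei et al. (2023). We show that whenever it returns the empty set, the clients of cost at most $h$ contribute only $(1+h)\log(1+T)$ to $F$, however many they are. The posted price controls the other clients. These two effects give the two terms in (2).

**Theorem 4 (Upper Bound).** *For all costs and every $M\ge0$, Gram-FedUCB is individually rational and pays at most $M$ on every run. It communicates $\widetilde O(N^2d^3)$ scalars, not counting the public randomness. On every instance,*

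$$\mathbb E R_T=O\Big(\big(d\sqrt T+\sqrt{d\rho\,T_\pm}\big)\,\iota+Nd^2\iota^{5/2}\Big).$$

The proof is in Appendix C.

### 4.4 A Matching Lower Bound

The hard instance offers only opposite arms, so its Gram history is deterministic and reveals nothing. It visits the coordinates in turn. Within a coordinate, each stage carries nearly $\rho$ times as much information as the previous one. An exchange financed mainly by data must multiply $\det V_g$ by a still larger factor, so some stages contain no such exchange. In those stages the server must buy data or leave the clients poorly informed.

**Theorem 5 (Lower Bound).** *There is an absolute constant $c>0$ with the following property. Let $0<\epsilon<1/4$ and $T\ge N(2d)^{3/\epsilon}$. For all costs and every individually rational protocol with budget $M$, some instance has*

$$\mathbb E R_T\ \ge\ c\left(d\sqrt T+\epsilon^{7/2}\sqrt{\frac{d\,\rho^{1-4\epsilon}\,T}{\log(2d)}}\right).$$

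The proof is in Appendix D. Take $\epsilon=1/(4\log(3N))$. Then $\rho^{4\epsilon}\le e$, and the condition on $T$ implies $Nd^2\le d\sqrt T$. Together with Theorem 4, this gives the minimax rate.

**Corollary 6 (Minimax Regret).** *If $T\ge N(2d)^{12\log(3N)}$, then for all costs and every $M\ge0$, the minimax expected regret of individually rational protocols with budget $M$ is $\widetilde\Theta(d\sqrt T+\sqrt{d\rho T})$.*

## 5 Comparison with Inc-FedUCB

Consider equal costs $D$ and a horizon as in Corollary 6. We have $\rho\le d$ if $\min\{N,D\}\le d$ or $M\ge ND$, and the regret is then $\widetilde O(d\sqrt T)$.

Conversely, suppose a protocol guarantees regret $Kd\sqrt T$. Theorem 5 gives $\rho\le K'd$, where $K'=O(K^2\log(2d)\log^7(3N))$. Hence either $\min\{N,D\}\le K'd$ or $M\ge ND/K'$.

| | Wei et al. (2023) | This paper |
|---|---|---|
| Budget sufficient for regret $\widetilde O(d\sqrt T)$ | $O(DN^2d\log T)$ | $ND$; zero if $\min\{N,D\}\le d$ or $T_\pm=0$ |
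| Budget necessary | no bound | $\widetilde\Omega(ND)$ if $\min\{N,D\}>K'd$ |
| Regret without money | $\Omega(d\sqrt{NT})$ for one protocol, if $D>(1+T/d)^d$ | $\widetilde\Theta(d\sqrt T+\sqrt{d\min\{N,D\}T})$, minimax |
| Communication | $\widetilde O(N^2d^3)$ | $\widetilde O(N^2d^3)$ |

Without money, the minimax regret reaches its largest order already at $D=N$. That order is smaller than $d\sqrt{NT}$ by a factor $\sqrt{\min\{N,d\}}$.

## 6 Conclusion

We determined the long-horizon trade-off among regret, sharing costs and money in the model of Wei et al. (2023). Free disclosure of Gram matrices makes incentives unnecessary except for decisions between opposite arms. If sharing costs represent privacy, the disclosure should therefore be priced too. As in the original model, clients follow the prescribed arm rule. We do not claim that rewards can be extracted from a client that refuses to do so.

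Our upper bounds assume Gaussian noise, public randomness and arm sets fixed in advance, which is narrower than the setting stated for Inc-FedUCB. The lower bound uses the model's rule that every client receives the pool. It matches the upper bound at horizons quasi-polynomial in $N$ and $d$, and loses a factor $\rho^{2\epsilon}$ at polynomial horizons. The exact rate at short horizons, including the best additive term, remains open.

## Appendix A. Technical Lemmas

**Lemma 7 (Theorem 1 of Abbasi-Yadkori et al., 2011).** *Let $X_n$ be $\mathcal F_{n-1}$-measurable vectors, and let $\xi_n$ be $\mathcal F_n$-measurable and conditionally $\sigma$-sub-Gaussian. Put $A_n=\lambda I+\sum_{k\le n}X_kX_k^\top$ with $\lambda>0$. With probability at least $1-\delta$, for all $n$,*

$$\Big\|\sum_{k\le n}X_k\xi_k\Big\|^2_{A_n^{-1}}\le\sigma^2\big(\log\det(A_n/\lambda)+2\log(1/\delta)\big).$$

**Lemma 8 (Theorem 24.1 of Lattimore and Szepesvári, 2020).** *With arm set $[-1,1]^d$ and standard Gaussian noise, every policy has expected regret at least $e^{-2}d\sqrt T/8$ for some $\theta\in\{\pm T^{-1/2}\}^d$.*

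**Lemma 9.** *Let $A\succ0$ and $U\succeq0$. Put $a=\operatorname{tr}(A^{-1}U)$ and $g=\log\frac{\det(A+U)}{\det A}$. Then:*

1. *$\log(1+a)\le g\le a$;*
2. *$\operatorname{tr}((A+U)^{-1}U)\le g$;*
3. *$A+U\preceq(1+a)A\preceq e^gA$;*
4. *if $0\prec A'\preceq bA$ with $b\ge1$, then $\log\frac{\det(A'+U)}{\det A'}\ge g/b$.*

*Proof.* Let $\mu_j\ge0$ be the eigenvalues of $A^{-1/2}UA^{-1/2}$. Then $a=\sum\mu_j$ and $g=\sum\log(1+\mu_j)$, and the trace in item 2 is $\sum\mu_j/(1+\mu_j)$. Items 1–3 follow. The ratio in item 4 equals $\det(I+U^{1/2}A'^{-1}U^{1/2})$, which is at least $\prod(1+\mu_j/b)\ge\prod(1+\mu_j)^{1/b}$. ∎

By the AM–GM inequality, $\log\det(I+\sum_{s\in\mathcal S}x_sx_s^\top)\le\Gamma$ for every $\mathcal S\subseteq[T]$. Also, for $A\succeq I$ and $\|x\|\le1$,

$$\|x\|^2_{A^{-1}}\le2\log\big(1+\|x\|^2_{A^{-1}}\big)=2\log\frac{\det(A+xx^\top)}{\det A}.\tag{4}$$

## Appendix B. Proof of Theorem 3

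We allow antipodal steps and Line 7 throughout, so that the argument also serves for Theorem 4. We analyze the *ideal run*, in which windows close by the same rule but the server is given the true bit. Lemma 12 transfers the result to the real run.

Write $y_t^\pm=\bar x_t^\top\theta+\eta_t^\pm$. Let $\widetilde H_t=\beta_tH_t$, with $\beta_t=1$ in collect mode.

**Lemma 10 (Independence and Confidence).** *In the ideal run:*

*(a) The variables $\widetilde H_t,\eta_t^+,\eta_t^-$ for $t\le T$ are mutually independent, and $\eta_t^\pm\sim\mathcal N(0,2)$. The vectors $\bar x_t$, the modes, the plausible sets and the contents of the pool, as a set of steps, are functions of $(\widetilde H,\eta^+)$.*

*(b) With probability at least $1-2/T$, we have $\|W_j^{-1}z_j-\theta\|_{W_j}\le\alpha$ for all $j=0,\dots,N$ at all times. Call this event $\mathcal E$.*

*Proof.* (a) The bit $\beta_t$ is determined before step $t$. Given the past, $\widetilde H_t$ therefore has the law of $H_t$. Given also $\widetilde H_t$, the arm is determined, and $(\eta_t^+,\eta_t^-)=(\pm\eta_t+\zeta_t,\pm\eta_t-\zeta_t)$ with a common known sign. This is a pair of independent $\mathcal N(0,2)$ variables. Mutual independence follows.

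The listed objects can be computed step by step from $(\widetilde H,\eta^+)$. An open step pulls $u_t$ exactly when $\widetilde H_t(u_tu_t^\top)=1$. The bit is constant on a window, so $Z^2=(\sum_sw_s(x_s)\widetilde H_s(x_sx_s^\top))^2$. In an antipodal step, $\bar x_t$ does not depend on which arm is pulled. Batch closing, the trigger and Algorithm 2 use only Gram matrices.

(b) The computation just described does not need the bits of a message in transit. It can therefore read $\eta_s^+$ at step $s$ if $s$ is a send-mode step, and only at delivery if $s$ is a collect-mode step.

Condition on $\widetilde H$ and order the noises by when they are read. The next index to be read, its vector $\bar x_s$ and the statistic it enters are determined by the noises already read. The next noise is conditionally $\mathcal N(0,2)$. Hence Lemma 7 applies in this order to each of the $N+1$ statistics. Except with probability $(N+1)\delta$, the unrounded sums $z_j^\circ$ always satisfy

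$$\|W_j^{-1}z_j^\circ-\theta\|_{W_j}=\Big\|\sum_s\bar x_s\eta_s^+-\theta\Big\|_{W_j^{-1}}\le\sqrt{2\Gamma+4\log(1/\delta)}+1=\alpha-1 .$$

Except with probability $T\delta$, all $|y_t^+|\le1+2\sqrt{\log(1/\delta)}\le\alpha$. In that case, rounding changes each batch sum by at most $1/T$ in norm, so $\|z_0-z_0^\circ\|_{W_0^{-1}}\le1$. The other $z_j$ are not rounded. Finally, $(N+1+T)\delta\le2/T$. ∎

**Lemma 11 (Number of Batches).** *In every run, real or ideal, at most $8N\Gamma$ batches are closed.*

*Proof.* Divide the run into epochs by the value of $\lfloor\log_2\det W_0\rfloor$. There are at most $1+\Gamma/\log2$ epochs.

Suppose a batch is closed in an epoch and delivered without that epoch ending. By Lemma 9(3), $W_0$ just before delivery is at most twice its value at closing. By Lemma 9(1), the delivery multiplies $\det W_0$ by at least $1+1/(2N)$. An epoch thus has at most $2N$ such batches.

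A client has at most one undelivered batch at a time, so at most $N$ other batches are closed in the epoch. The total is at most $3N(1+\Gamma/\log 2)\le8N\Gamma$. ∎

**Lemma 12 (The Gram Channel).** *The real and ideal runs coincide with probability at least $1-1/T$. In the ideal run,*

$$\mathbb E\sum_{t\ \mathrm{open}}w_t(u_t)\le20N\Gamma\sqrt{\kappa m}.$$

*Proof.* For a send-mode step, put $\xi_t=\widetilde H_t(x_tx_t^\top)$. Call the step a *hit* if it is open and $x_t=u_t$. At a hit, $\xi_t=1$. At every other send-mode step, $\xi_t$ is a uniform sign given the past and $x_t$. For forced and antipodal steps this holds because $x_t$ does not depend on $H_t$. For open steps it holds because $u_t'u_t'^\top\ne u_tu_t^\top$. On a window with bit $\beta$,

$$\beta Z=\sum_{\text{hits}}w_s(x_s)+\sum_{\text{non-hits}}w_s(x_s)\xi_s .\tag{5}$$

Fix a step $s_0$. Apply Lemma 7 in dimension one, with $\lambda=1/T$, to the non-hit send-mode steps of client $i_{s_0}$ from $s_0$ onward. Since $Q\le T$, a union bound over $s_0$ shows the following. With probability at least $1-T\delta$, the last sum in (5) has absolute value at most $\sqrt{\kappa(Q+1/T)}$ throughout every window.

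On this event, $\beta Z\ge-\sqrt{\kappa(Q+1/T)}$ always holds, so a window can close only with $\beta Z>0$. Every bit is then decoded correctly, and the two runs coincide.

For the second claim, the conditional mean of $w_t(x_t)\xi_t$ given the past is $w_t(u_t)/2$ at open steps and zero at other send-mode steps. Summing over windows, including unfinished ones, gives

$$\mathbb E\sum_{t\text{ open}}w_t(u_t)\le2\,\mathbb E\sum_{\text{windows}}|Z|,$$

where $Z$ and $Q$ now denote final values. A window had not closed before its last step, so

$$|Z|\le\sqrt{\kappa(Q+1/T)}+\sqrt Q\le2\sqrt{\kappa(Q+1/T)}.$$

There are at most $\min\{T,8N\Gamma m\}$ nonempty windows. By (4), applied to each $W_i$, their values of $Q$ sum to at most $2N\Gamma$. The Cauchy–Schwarz inequality gives

$$\sum_{\text{windows}}|Z|\le2\sqrt{\kappa\cdot8N\Gamma m\cdot(2N\Gamma+1)}\le10N\Gamma\sqrt{\kappa m}.\qquad∎$$

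We now bound the regret of the ideal run on $\mathcal E$.

**Collect-mode steps.** Steps that close a batch contribute at most $16N\Gamma$. Let $\mathcal C$ be the set of other collect-mode steps, and put $U_t=I+\sum_{s\in\mathcal C,\,s\le t}x_sx_s^\top$.

Fix $t\in\mathcal C$ and let $W$ be the value of $W_0$ used at step $t$. For each client, the steps of $\mathcal C\cap[t]$ in its undelivered batch satisfy $\sum_s\|x_s\|^2_{W^{-1}}<1/N$. Indeed, the closing test failed at the last of these steps, and $W_0$ has only grown since. By Lemma 9(3), their Gram matrix is at most $W/N$. Delivered steps are already included in $W$, so $U_t\preceq2W$. By Lemma 9(2),

$$\|x_t\|^2_{W^{-1}}\le2\|x_t\|^2_{U_t^{-1}}\le2\log\frac{\det U_t}{\det U_{t-1}}.$$

Optimism gives $r_t\le2\alpha\|x_t\|_{W^{-1}}$. Hence $\sum_{t\in\mathcal C}r_t\le2\alpha\sqrt{2\Gamma T}$.

**Send-mode steps.** On $\mathcal E$, every optimal arm $x^*$ belongs to $\mathcal P_t$. Forced steps therefore have no regret. For any $x\in\mathcal P_t$,

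$$x^\top\theta+2\alpha w_t(x)\ge x^\top\hat\theta+\alpha w_t(x)\ge x^{*\top}\hat\theta-\alpha w_t(x^*)\ge x^{*\top}\theta-2\alpha w_t(x^*).$$

Thus $r_t\le4\alpha w_t(u_t)$. By Lemma 12, open steps contribute at most $80\alpha N\Gamma\sqrt{\kappa m}$ in expectation.

At an antipodal step, a wrong choice has regret $2|u_t^\top\theta|$. It can occur only if $|u_t^\top\theta|\le|u_t^\top(\check\theta_t-\theta)|$.

**Total.** The failure events of Lemmas 10 and 12 add $O(1)$ to the expected regret. Substitute $\alpha=O(\sqrt{d\iota})$, $\Gamma=O(d\iota)$, $m=O(d\iota)$ and $\kappa=O(\iota)$. The real run satisfies

$$\mathbb ER_T\le O\big(d\sqrt T\,\iota+Nd^2\iota^{5/2}\big)+2\,\mathbb E\sum_{t\text{ antipodal}}\big|u_t^\top(\check\theta_t-\theta)\big|,\tag{6}$$

where the last sum refers to the ideal run. It is empty if $T_\pm=0$, which proves Theorem 3. ∎

## Appendix C. Proof of Theorem 4

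The next two lemmas hold for every sequence of pulled arms.

**Lemma 13 (Data Left Outside the Pool).** *After each call to Algorithm 2, $F\le\Lambda$.*

*Proof.* After the call, $V_g$ equals the final $G$, and only clients in the final set $E$ have $f_i>0$. The last execution of Line 1 removed all of them. Number them $1,\dots,n$ in reverse order of removal, so that client $k$ was removed from $\{1,\dots,k\}$. Put $s_k=a_1+\dots+a_k\le T$. By Lemma 9(1) and (3),

$$1+D_k>\frac{\det(V_k+\sum_{j<k}\Delta V_j)}{\det V_k}\ge1+\sum_{j<k}\operatorname{tr}(V_k^{-1}\Delta V_j)\ge1+\frac{s_{k-1}}{1+a_k}=\frac{1+s_k}{1+a_k}.$$

Let $h$ attain the minimum in (2). If $D_k\le h$, then

$$f_k\le(1+h)\frac{a_k}{1+s_k}\le(1+h)\log\frac{1+s_k}{1+s_{k-1}}.$$

These clients contribute at most $(1+h)\log(1+T)$ in total.

Every remaining client also failed the test in Line 2. If $M>0$, this gives

$$f_k\le\log(1+a_k)\le\log\frac{\det V_k}{\det V_g}<\frac{\Gamma D_k}M\le\frac{dD_k}M\log(1+T).$$

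Together with $f_k\le1$, we obtain $f_k\le q_k\log(1+T)$, which also holds when $M=0$. Use this bound for the clients with $D_k>h$ and add the two contributions. ∎

**Lemma 14 (Federated Elliptical Potential).** *With $V_{i_t}$ evaluated before step $t$,*

$$\sum_{t\le T}\|x_t\|^2_{V_{i_t}^{-1}}\le16\Lambda\Gamma .$$

*Proof.* By Lemma 13 and the trigger, $F\le2\Lambda$ at the end of every step. A pull adds less than one to $F$, so $F\le3\Lambda$ just before any exchange.

Consider the potential $\Phi=\sum_i\log(\det V_i/\det V_g)$, which starts at zero. The pull at step $t$ raises it by $\log(1+\|x_t\|^2_{V_{i_t}^{-1}})$.

In an exchange, put $U_i=\Delta V_i$ for participants and $U_i=0$ for other clients. Let $U=\sum_iU_i$ and $g=\log(\det(V_g+U)/\det V_g)$. The new matrix of client $i$ is $V_i'=V_i+U-U_i\succeq V_g+U$. Its term in $\Phi$ falls by

$$g-\log\frac{\det V_i'}{\det V_i}=\Big(g-\log\frac{\det(V_i+U)}{\det V_i}\Big)+\log\frac{\det(V_i'+U_i)}{\det V_i'}.$$

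Since $V_i\preceq(1+a_i)V_g$, Lemma 9(4) bounds the first term on the right by $f_ig$. By Lemma 9(1), the second is at most $\operatorname{tr}((V_g+U)^{-1}U_i)$. These traces sum to at most $g$ by Lemma 9(2). So $\Phi$ falls by at most $(F+1)g\le4\Lambda g$ in this exchange, and by at most $4\Lambda\Gamma$ over the run.

At the end, the term of client $i$ is at most $\min\{a_i,\Gamma\}\le(1+\Gamma)f_i$. The final potential is therefore at most $4\Lambda\Gamma$. The increases of $\Phi$ sum to at most $8\Lambda\Gamma$, and (4) completes the proof. ∎

**Individual Rationality.** A client chosen in Line 2 is paid its full cost, and its data incentive is nonnegative. For a client chosen in Line 1, at the current values of $G$ and $S'$,

$$V_g+\sum_{j\in S_{\rm final}}\Delta V_j\succeq G+\sum_{j\in S'}\Delta V_j,\qquad V_i\preceq G+\Delta V_i.$$

The determinant ratio in (1) is thus at least $1+D_i$.

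**Monetary Incentive Cost.** Each payment is at most $M/\Gamma$ times the increase in $\log\det G$ that it buys. These increases sum to at most $\Gamma$ over the run.

**Communication Cost.** A pull by client $i$ raises $f_i$ by at most $\|x_t\|^2_{V_g^{-1}}/(1+a_i)\le\|x_t\|^2_{V_i^{-1}}$. Each call requires growth exceeding $\Lambda/N$ since the previous call. By Lemma 14 there are at most $16N\Gamma$ calls, each using $O(Nd^2)$ scalars. Each of the at most $8N\Gamma$ batches uses $m$ bits and $O(Nd^2)$ scalars. The total is $\widetilde O(N^2d^3)$.

**Regret.** In the ideal run, condition on $(\widetilde H,\eta^+)$. By Lemma 10(a), this fixes the antipodal steps, the vectors $u_t$ and the design in (3). The noises $\eta_s^-$ remain independent $\mathcal N(0,2)$ variables.

With $V=V_{i_t}$, the error $u_t^\top(\check\theta_t-\theta)$ has mean $-u_t^\top V^{-1}\theta$ and variance $2u_t^\top V^{-1}(V-I)V^{-1}u_t$. Its second moment is at most

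$$u_t^\top V^{-2}u_t+2u_t^\top(V^{-1}-V^{-2})u_t\le2\|u_t\|^2_{V^{-1}}=2\|x_t\|^2_{V^{-1}}.$$

There are at most $T_\pm$ antipodal steps. By the Cauchy–Schwarz inequality and Lemma 14, the last term in (6) is at most

$$2\sqrt{32\Lambda\Gamma T_\pm}=O\big(\iota\sqrt{d(1+\rho)T_\pm}\big).$$

This proves Theorem 4. ∎

## Appendix D. Proof of Theorem 5

It suffices to prove each of the two terms separately. In Lemma 8, restrict the arms to the vertices of the cube, which include an optimal arm. Scale the arms by $d^{-1/2}$ and $\theta$ by $d^{1/2}$. Since $T\ge d^2$, this gives a valid instance. A centralized policy can simulate any protocol, so the term $d\sqrt T$ follows.

For the second term, put

$$r=\rho/2,\qquad \ell=\frac\epsilon2\,(r/2)^{1-4\epsilon}.$$

If $\ell<2$, then $\rho^{1-4\epsilon}<16/\epsilon$ and the second term is $O(d\sqrt T)$. We may therefore assume $\ell\ge2$. Then $r/2\ge16$ and $\ell\le\epsilon r/4$. Let

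$$J=\Big\lceil\frac{\log(2d)}{\epsilon\log(r/2)}\Big\rceil\le\frac{\log(2d)}\epsilon .$$

**The Instance.** Only clients in $\mathcal H=\{i:D_i>r\}$ are used. Taking $h=r$ in (2) gives $\sum_{i\in\mathcal H}q_i\ge r$. Define

$$n_i=\Big\lfloor\frac{q_i}{\sum_{j\in\mathcal H}q_j}\cdot\frac T{dJ}\Big\rfloor,\qquad n=\sum_{i\in\mathcal H}n_i .$$

Write $X=(2d)^{1/\epsilon}$. We have $X\ge16d^2$, $J\le X$ and $T\ge NX^3$, so $T/(dJ)\ge16dNX$. Also $n\ge T/(dJ)-N$ and $\ell^J\le(r/2)^J\le NX$. Consequently,

$$n\ge\frac T{2dJ}\ge d\ell^J,\qquad \frac{n_i}n\le\frac{2q_i}r .\tag{7}$$

Call $n_i/n$ the *share* of client $i$.

There are $dJ$ stages $(k,j)\in[d]\times[J]$, in lexicographic order. Each has $n$ steps, of which client $i$ takes $n_i$, in a fixed order. The arm set in stage $(k,j)$ is

$$\{\pm\nu_je_k\},\qquad \nu_j=\sqrt{d\ell^j/n}\le1.$$

Any steps left at the end have arm set $\{0\}$. The Gram history is deterministic, and all Gram matrices are diagonal. Stage $(k,j)$ contributes a total of $d\ell^j$ to entry $(k,k)$.

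**Many Stages Are Quiet.** Call an exchange *large* if it multiplies $\det V_g$ by more than $r/2$, and *small* otherwise. Assign each exchange to the stage of the preceding step.

Every diagonal entry of $V_g$ lies between $1$ and $2d\ell^J$. The number of large exchanges is therefore at most

$$\frac{d\,(\log(2d)+J\log\ell)}{\log(r/2)}\le d\big(\epsilon J+(1-4\epsilon)J\big)=(1-3\epsilon)dJ .$$

In a small exchange, the data incentive is at most $r/2$, because $V_i\succeq V_g$. By (1), each participant is paid at least $D_i/2$.

If $M>0$, then by (7) a participant's share is at most $4d/(Mr)$ times its payment. The shares of all participants in small exchanges, counted with multiplicity, thus have expected sum at most $4d/r$. If $M=0$, small exchanges almost surely have no participants, and the same bound holds.

Call a stage *quiet* if it contains no large exchange and the shares in its small exchanges sum to at most $1/\ell$. The expected number of stages violating the second condition is at most $4d\ell/r\le\epsilon dJ$. Hence, for every $\theta$,

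$$\mathbb E[\text{number of quiet stages}]\ge2\epsilon dJ .\tag{8}$$

At every step of a quiet stage $(k,j)$,

$$(V_{i_t})_{kk}\le\bar v_j:=4d\ell^{j-1}.\tag{9}$$

Indeed, the regularizer and earlier stages contribute at most $2d\ell^{j-1}$. Pooled steps of the current stage contribute at most $d\ell^{j-1}$. The client's own steps in this stage also contribute at most $d\ell^{j-1}$, because its share is at most $2/r\le1/\ell$.

**The Prior.** Let $\gamma_j=\sqrt{\epsilon/(2\bar v_j)}\le d^{-1/2}$. Draw the coordinates of $\theta$ independently. Each equals $0$ with probability $1-\epsilon$, and equals each of $\pm\gamma_1,\dots,\pm\gamma_J$ with probability $\epsilon/(2J)$. Then $\|\theta\|\le1$. Define

$$\pi_{kj}=\Pr\big((k,j)\text{ is quiet}\mid\theta_k=0\big)\ge\Pr\big((k,j)\text{ is quiet}\big)-\epsilon.$$

By (8),

$$\sum_{k,j}\pi_{kj}\ge\epsilon dJ.\tag{10}$$

**Change of Measure.** Fix a step $t$ in stage $(k,j)$. Let $P_0,P_+,P_-$ be the laws conditional on $\theta_k=0,\gamma_j,-\gamma_j$, respectively. Given $\theta$ and the protocol's randomness, the sign-normalized rewards $\bar y_s$ are independent $\mathcal N(\bar x_s^\top\theta,1)$ variables. This holds because $\bar x_s$ is deterministic and the noise is symmetric.

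Define the *view* to consist of the protocol's randomness, the other coordinates of $\theta$, and those $\bar y_s$ that are in the pool or belong to client $i_t$ before step $t$.

Disclosures carry no information about rewards here. A participant's message depends only on its own normalized rewards, the randomness and earlier server messages. All those rewards then belong to the pool. By induction, everything the server knows is a function of the randomness and the pooled $\bar y_s$. It follows that $x_t$ is a function of the view.

The rewards in the view can be revealed one at a time: first the pooled ones in order of upload, then the client's remaining ones. Each next index, and the decision to stop, is determined by what has already been revealed. The likelihood ratios on the view are therefore

$$\frac{dP_\pm}{dP_0}=\exp\big(\pm\gamma_jY-\gamma_j^2v/2\big),\qquad Y=\sum_{s\in\text{view}}\bar x_{s,k}\,\bar y_s,\qquad v=\sum_{s\in\text{view}}\bar x_{s,k}^2 .$$

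Since $v\le(V_{i_t})_{kk}$, inequality (9) gives $P_0(v\le\bar v_j)\ge\pi_{kj}$.

Under $P_0$, the partial sums of $Y$ in this order form a martingale with total predictable variation $v$. Stop it before its variation would exceed $\bar v_j$. Chebyshev's inequality gives

$$P_0\big(v\le\bar v_j,\ |Y|>1/\gamma_j\big)\le\gamma_j^2\bar v_j=\epsilon/2.$$

On the event $\{v\le\bar v_j,\ |Y|\le1/\gamma_j\}$, both likelihood ratios are at least $e^{-2}$. Therefore

$$P_+(x_t=-\nu_je_k)+P_-(x_t=\nu_je_k)\ge e^{-2}(\pi_{kj}-\epsilon/2).$$

**Regret.** Each of these mistakes costs $2\nu_j\gamma_j$, and each alternative has prior probability $\epsilon/(2J)$. Moreover, $n\nu_j\gamma_j=\sqrt{\epsilon n\ell/8}$ does not depend on $j$. Summing over all steps and using (10), the expected regret under the prior is at least

$$\frac{\epsilon}{e^2J}\sqrt{\frac{\epsilon n\ell}8}\ \sum_{k,j}\Big(\pi_{kj}-\frac\epsilon2\Big)\ \ge\ \frac{\epsilon^2d}{2e^2}\sqrt{\frac{\epsilon n\ell}8}.$$

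Finally, $n\ge\epsilon T/(2d\log(2d))$ and $\ell\ge\epsilon\rho^{1-4\epsilon}/8$. Some $\theta$ in the support of the prior therefore has expected regret at least an absolute constant times

$$\epsilon^{7/2}\sqrt{\frac{d\,\rho^{1-4\epsilon}\,T}{\log(2d)}}.$$

This proves Theorem 5. ∎
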